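# A SHORT PROOF OF THE HIGHER ORDER SEPARATION THEOREMS FOR P-MATRIX LCPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove Murty's two higher order separation theorems for P-matrices directly from the definition of a P-matrix. The argument uses one point from each of $n$ line segments and the linearity of the determinant in each column. We also give a self-contained proof that his descent method for the P-matrix linear complementarity problem is finite, from any initial complementary basis.

**KEYWORDS:** Linear Complementarity Problem, P-matrix, Separation Property, Sign Nonreversal, Complementary Cones, Descent Method.

## 1. INTRODUCTION

Given a real square matrix $M$ of order $n$ and $q\in R^n$, the linear complementarity problem LCP $(q,M)$ asks for $w,z\in R^n$ such that

$$w-Mz=q,\qquad w,z\geqq 0,\qquad w^Tz=0. \tag{1}$$

Throughout, $M$ is a *P-matrix*, meaning that each of its principal minors is positive. Murty [8] proved two theorems on how a hyperplane through the origin divides the columns of (1), and built a descent algorithm on them. His proofs change coordinates by principal pivots, invoke Tucker's theorem that these pivots preserve P-matrices [13], and finish with theorems of Gale and Nikaido [5]. The difficulty lies in the *sign nonreversal theorem* [3,5], which says that for every $x\neq0$ there is a $j$ with $x_j(Mx)_j>0$.

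The proof of Gale and Nikaido is an induction on the order, using a column of the inverse matrix and a minimum ratio test (see also [6]). The shortest earlier proof known to us is that of Fiedler and Pták [3]. It passes to the support $S$ of a supposed counterexample $x$, and forms the nonnegative diagonal matrix $D$ of the ratios $-(Mx)_j/x_j$, $j\in S$. It then observes that $M_{SS}+D$ is singular, and contradicts this through the expansion of $\det(M_{SS}+D)$ in principal minors. Applying this result to $M^T$ gives the shortest route to Murty's theorems that we know in the literature.

Here we work with the hyperplane itself. If it strictly separates no complementary pair, it meets each segment joining a column of $M$ to the corresponding unit vector. The intersection points have determinant zero, and sliding them to the ends of their segments produces a nonpositive principal minor. No pivots are needed. Compared with [3], the restriction to a support, the diagonal matrix of ratios and the expansion formula all drop out, and zero coordinates need no separate treatment.

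The ingredients are known, and our contribution is only to combine them into a more direct proof. The Lemma below is the sign nonreversal theorem for $M^T$ in geometric form, and our proof, like that of [3], rests on multilinearity. Passing from a cube to its vertices in a multi-affine determinant is a device used by Rohn [10] and Coxson [2]; see the account in [4]. The nonsingularity of row-by-row or column-by-column convex combinations of a P-matrix and the unit matrix appears in Johnson and Tsatsomeros [7] and, more generally, in Sznajder and Gowda [12]. Reading a failure of separation as a flat that meets several convex sets is familiar from geometric transversal theory [1]. None of these results is assumed below.

## 2. HIGHER ORDER SEPARATION THEOREMS

We keep the notation of [8]. The unit matrix of order $n$ is $I$, and $M_{.j}$ is column $j$ of $M$. The vectors $I_{.j}$ and $-M_{.j}$ form the $j$th *complementary pair*, and each is the *complement* of the other. A *complementary matrix* $A$ takes its column $A_{.j}$ from the $j$th pair, for every $j$. We write $B_{.j}$ for the complement of $A_{.j}$. A hyperplane *strictly separates* a pair if the two vectors lie in its two different open half-spaces.

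If a matrix has column $M_{.j}$ for $j\in S$ and column $I_{.j}$ for $j\notin S$, then expansion along the unit columns shows that its determinant is the principal minor $\det M_{SS}$. We take this minor to be $1$ when $S$ is empty.

**LEMMA:** If $M$ is a P-matrix of order $n$, every hyperplane $H$ through the origin of $R^n$ strictly separates at least one complementary pair.

**PROOF:** Suppose not. Then for each $j$, the vectors $I_{.j}$ and $-M_{.j}$ lie in a common closed half-space of $H$. So $I_{.j}$ and $+M_{.j}$ lie in opposite closed half-spaces, and the segment joining them contains a point $C_{.j}$ of $H$. Since $H$ is a subspace of dimension $n-1$,

$$\det(C_{.1},\ldots,C_{.n})=0.$$

The determinant is linear in each column, and a linear function on a segment attains its minimum at an end. We can therefore move $C_{.1}$ to one end of its segment, then $C_{.2}$, and so on, without ever increasing the determinant. At the finish, column $j$ is $I_{.j}$ or $M_{.j}$ for every $j$. Thus $M$ has a principal minor $\leqq0$, a contradiction. ∎

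The next two statements are Theorems 1 and 2 of [8], except that $J$ is now also allowed to be empty.

**THEOREM 1:** Let $M$ be a P-matrix of order $n$, $A$ a complementary matrix, and $J$ a proper subset of $\{1,\ldots,n\}$. Let $H$ be a hyperplane through the origin, $H^{\geqq}$ one of its closed half-spaces, and $H^{<}=R^n\setminus H^{\geqq}$. Suppose that

i) $A_{.j}\in H$ for all $j\in J$,

ii) $A_{.j}\in H^{\geqq}$ for all $j\notin J$.

Then $B_{.j}\in H^{<}$ for some $j\notin J$.

**PROOF:** By the Lemma, $H$ strictly separates some pair $\{A_{.j},B_{.j}\}$. Neither vector of this pair is in $H$, so $j\notin J$ by (i). One of them is in $H^{<}$, and by (ii) it is $B_{.j}$. ∎

**THEOREM 2:** Let $M$ be a P-matrix of order $n$ and $J$ a proper subset of $\{1,\ldots,n\}$. Let $H$ be a hyperplane through the origin which contains a vector of the $j$th complementary pair for each $j\in J$. Then $H$ strictly separates $\{I_{.j},-M_{.j}\}$ for some $j\notin J$.

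**PROOF:** The pair given by the Lemma has no vector in $H$, so its index is not in $J$. ∎

## 3. THE ALGORITHM

The method of this section, and the idea behind its descent property, are due to Murty [8]. His analysis quotes the partition theorem of Samelson, Thrall and Wesler [11] to justify a special initial basis, and quotes results on nearest points such as those of [9]. We show that the Lemma is enough.

The determinant of a complementary matrix $A$ is a principal minor of $M$ up to sign. Hence $A$ is a basis, the cone $\mathrm{Pos}(A)=\{A\alpha:\alpha\geqq0\}$ is closed and convex, and this cone has a unique point nearest to $q$ in Euclidean distance. Start with any complementary basis.

**GENERAL STEP:** Let $A$ be the current basis, and let $x=A\alpha$, $\alpha\geqq0$, be the point of $\mathrm{Pos}(A)$ nearest to $q$.

If $x=q$, stop. A solution of (1) is obtained by giving the value $\alpha_j$ to the variable whose column is $A_{.j}$, for each $j$, and the value $0$ to all other variables.

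Otherwise put $a=q-x$ and $H=\{y:a^Ty=0\}$. Let $\Delta$ be the set of indices of the pairs strictly separated by $H$. Choose a nonempty subset of $\Delta$, replace $A_{.j}$ by $B_{.j}$ for each $j$ in it, and repeat.

Choosing one index gives the single pivot method of [8]. Choosing all of $\Delta$ gives its block pivot variant.

**THEOREM 3:** Let $M$ be a P-matrix of order $n$ and $q\in R^n$. For any initial complementary basis and any choices of subsets, the distance from $q$ to the current cone decreases strictly at each change of basis. The method stops with a solution of (1) after at most $2^n$ steps.

**PROOF:** Suppose $x\ne q$. By the Lemma $\Delta\neq\emptyset$, so the step can be carried out. For any vector $d$,

$$\|q-(x+td)\|^2=\|a\|^2-2t\,a^Td+t^2\|d\|^2. \tag{2}$$

So if $a^Td>0$, the point $x+td$ is nearer to $q$ than $x$ is, for all small $t>0$.

Since $x+tA_{.j}\in\mathrm{Pos}(A)$ for $t>0$, it follows that $a^TA_{.j}\leqq0$ for every $j$. If $\alpha_j>0$, then $x-tA_{.j}\in\mathrm{Pos}(A)$ for small $t>0$ as well, so $a^TA_{.j}=0$. Every $j\in\Delta$ therefore satisfies

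$$a^TA_{.j}<0<a^TB_{.j},\qquad \alpha_j=0.$$

Only columns with $\alpha_j=0$ are replaced, so the new cone still contains $x$. It also contains $x+tB_{.j}$ for every replaced index $j$ and every $t>0$. By (2), this point is nearer to $q$ when $t$ is small. Hence the distance decreases strictly, and none of the $2^n$ complementary bases can occur twice. ∎

The argument does not assume that (1) is solvable, so it also recovers the known existence of a solution for every $q$ when $M$ is a P-matrix [11]. It gives no polynomial bound on the number of steps, a question raised in [8].
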